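\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\def\id{\operatorname{id}}
\def\so{\operatorname{so}}
\def\rank{\operatorname{rank}}
\def\interior{\operatorname{int}}
\def\im{\operatorname{Im}}
\def\vol{\operatorname{vol}}
\def\lk{\operatorname{lk}}
\def\Pf{\operatorname{Pf}}
\def\R{\mathbb{R}}
\def\f{\varphi}
\def\eps{\varepsilon}
\def\tcut{t_{\mathrm{cut}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Periodic controls in step 2 sub-Finsler problems:\\
convex control sets, cut time, and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study normal extremals of left-invariant time-optimal problems on the free step 2 Carnot group with $k$ generators. The control set $U$ is any compact convex neighborhood of the origin.

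On a two-dimensional coadjoint orbit that meets the interior of the polar set $U^\circ$, all extremal controls are periodic exactly when the area of the parallel sections of $U^\circ$ is differentiable at that orbit. In this case we compute the period $T$ and prove that the cut time lies in $[T,2T)$, unless the control stays in a face of $U$. Both bounds are sharp for $k=3$ and strictly convex $U$.

On almost every four-dimensional orbit that meets the interior of $U^\circ$, some extremal control is not periodic. Hence all normal extremal controls are constant or periodic if and only if $k\le 3$ and $U$ is strictly convex.

We also determine which step 2 groups with four generators have this property for at least one $U$.
\end{abstract}

\section{Introduction}

This paper deals with left-invariant time-optimal problems on step 2 Carnot groups with $k$ generators. The control ranges over a compact convex set $U\subset\R^k$ with $0\in\interior U$. Yu.~Sachkov \cite{S1} proved that for $k=3$ and strictly convex $U$ every normal extremal control is constant or periodic. In \cite{S2} he extended this to two-dimensional coadjoint orbits for any $k$. We remove strict convexity, find how long the periodic controls remain optimal, and prove a converse.

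For the free groups, and for orbits that meet the interior of the polar set $U^\circ$, the results are as follows.
\begin{itemize}
\item Theorem~\ref{th:period} gives a necessary and sufficient condition for all extremal controls on a two-dimensional orbit to be periodic, and a formula for the period $T$. For any $U$ the condition holds on almost every such orbit.
\item These periodic controls have cut time $T\le \tcut<2T$, unless they stay in a face of $U$ (Th.~\ref{th:cut}). Neither constant can be improved, even in the setting of \cite{S1} (Th.~\ref{th:sharp}).
\item For any $U$, almost every four-dimensional orbit carries a nonperiodic extremal control. The same holds in higher dimensions if the support function of $U$ is smooth (Th.~\ref{th:nonper}).
\end{itemize}
It follows that on free groups the hypotheses ``$k\le3$ and $U$ strictly convex'' are necessary as well as sufficient for periodicity of all normal extremal controls (Cor.~\ref{cor:iff}). Groups that are not free are treated in Sec.~\ref{sec:general}.

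\section{Problem statement}

The free step 2 Carnot group with $k\ge2$ generators is $G=\R^k\times\Lambda^2\R^k$ with the product
$$
(x,z)(x',z')=\left(x+x',\ z+z'+\tfrac12\, x\wedge x'\right).
$$
Its Lie algebra is denoted by $L$. Throughout the paper $U\subset\R^k$ is compact and convex, and $0\in\interior U$. The problem is
\begin{align}
&\dot x=u,\quad \dot z=\tfrac12\, x\wedge u,\qquad q=(x,z)\in G,\quad u\in U, \label{p1}\\
&q(0)=\id,\quad q(t_1)=q_1,\qquad t_1\to\min. \label{p2}
\end{align}
It has a solution for every $q_1$, see \cite{notes}. Let $d(q_1)$ be the minimal time, and let $\|\cdot\|$ be the Minkowski functional of $U$, which need not be even. Then, for $r>0$,
\begin{equation}\label{d}
d(qq')\le d(q)+d(q'),\quad d(rx,r^2z)=r\,d(x,z),\quad d(x,z)\ge d(x,0)=\|x\|.
\end{equation}
The \emph{cut time} of a control is $\tcut=\sup\{t\ge0\mid d(q(t))=t\}$. By a \emph{face} of $U$ we mean its intersection with a supporting hyperplane.

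For $k=2$ and any $U$ the problem was solved by H.~Busemann \cite{buseman} and V.~Berestovskii \cite{ber}; see also L.~Lokutsievskiy \cite{lok}. A.~Podobryaev \cite{pod1} reduced extremals on two-dimensional orbits of free step 3 groups to the Heisenberg and Engel groups.

When $U$ is the Euclidean ball, the cut time for $k=3$ is known from O.~Myasnichenko \cite{myasnich} and from A.~Montanari and D.~Morbidelli \cite{mm1}. Upper estimates for $k=4$ are given in \cite{mm2}. For the ball, nonperiodic controls on orbits of dimension at least 4 were exhibited in \cite{S1,S2}. The description of such orbits for other sets $U$ was proposed as a problem in \cite{S2}.

For a general strictly convex norm, E.~Hakavuori \cite{hak} proved that a nonconstant control has finite cut time. His theorem gives no bound for this time.

\section{Pontryagin maximum principle and symplectic foliation}\label{sec:pmp}

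We write a point of $L^*$ as $(h,M)$, where $h\in\R^k$ and $M=(h_{ij})\in\so(k)$. The coadjoint orbits, or symplectic leaves, are the sets $P\times\{M\}$, where $P$ is an affine subspace parallel to $\im M$ \cite[Th.~1]{S2}.

Let $H(h)=\max_{u\in U}\langle h,u\rangle$ be the support function of $U$, so that $U^\circ=\{H\le1\}$. Its subdifferential $\partial H(h)$ is the set of points of $U$ where the maximum is attained \cite{rock}. We call $H$ \emph{smooth} if $H\in C^\infty(\R^k\setminus\{0\})$.

By Pontryagin maximum principle \cite{notes,S1}, for an optimal control $u$ there are a Lipschitz curve $h$ and a constant matrix $M$, not both zero, such that almost everywhere
\begin{equation}\label{pmp}
\dot h=-Mu,\qquad u\in\partial H(h),
\end{equation}
and $H(h)$ is constant. We study the normal case, normalized by $H(h)\equiv1$. From now on an \emph{extremal} is a solution of \eqref{pmp} on the whole line with $H(h)\equiv 1$. Controls that agree almost everywhere are identified.

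Any period $T$ of an extremal control is also a period of $h$, because $h(t+T)-h(t)$ is constant and $h$ is bounded.

Each extremal stays in one leaf. We call the leaf \emph{secant} if $P$ meets $\interior U^\circ$, and \emph{tangent} if $P$ meets $U^\circ$ only in boundary points. In the tangent case $P$ lies in a supporting hyperplane $\{\langle h,a\rangle=1\}$ of $U^\circ$. Then $Ma=0$, and $a\in\partial H(h)$ for all $h\in P\cap U^\circ$. So the constant control $a$ is extremal. If $U$ is strictly convex, it is the only extremal control on the leaf.

\section{Extremals in the case $\rank M=2$}

Let $\rank M=2$. After a linear change of generators, $h_{12}=1$ and the other $h_{ij}$, $i<j$, vanish. Write $h=(p,c)$ and $u=(v,w)$ in $\R^2\times\R^{k-2}$. The differential equation in \eqref{pmp} becomes
$$
\dot p=Jv,\qquad \dot c=0,
$$
where $J$ is the rotation by $\pi/2$. The leaves with this $M$ are labelled by $c$, and the secant ones form an open convex set $\Omega\subset\R^{k-2}$. For $c\in\Omega$ put
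$$
K_c=\{p\mid (p,c)\in U^\circ\},\qquad \Gamma=\partial K_c,\qquad A(c)=\operatorname{area}K_c.
$$
For $k=2$ the variable $c$ is absent and $A$ counts as differentiable.

\begin{theorem}\label{th:period}
Let $k\ge2$, let $U$ be any compact convex set with $0\in\interior U$, and let $c\in\Omega$.
\begin{enumerate}
\item If $A$ is differentiable at $c$, then exactly one extremal starts at each point of $\Gamma$. Its control is nonconstant and periodic, and the least period $T$ satisfies
\begin{equation}\label{T}
T=2A(c)-\langle c,\nabla A(c)\rangle,\qquad x(T)=(0,-\nabla A(c)).
\end{equation}
\item If $A$ is not differentiable at $c$, then an extremal with nonperiodic control starts at each point of $\Gamma$.
\end{enumerate}
Case 1 holds for almost all $c\in\Omega$. It holds for all but countably many $c$ if $k=3$, and for all $c\in\Omega$ if $U$ is strictly convex.
\end{theorem}

\begin{proof}
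Fix $p_*$ with $H(p_*,c)<1$. If $p\in\Gamma$ and $(v,w)\in\partial H(p,c)$, then $v$ is an outer normal to $K_c$ at $p$, and
\begin{equation}\label{speed}
\langle p-p_*,v\rangle\ge 1-H(p_*,c)>0.
\end{equation}
Let $\gamma(s)$, $s\in\R$, be the counterclockwise arclength parametrization of $\Gamma$ that starts at the given point, and let $\ell$ be the length of $\Gamma$. For all but countably many $s$ there is a unique outer unit normal $\nu(s)$, and $\gamma'=J\nu$. For these $s$ put
$$
N(s)=\{w/|v| \mid (v,w)\in\partial H(\gamma(s),c)\}.
$$
This is the set of $m$ for which $(\nu(s),m)$ is an outer normal to $U^\circ$ at $(\gamma(s),c)$. It is nonempty, compact and convex, and it is uniformly bounded by \eqref{speed}.

By \eqref{speed}, along any extremal the polar angle of $p-p_*$ grows at a rate lying between two positive constants. Thus $p(t)=\gamma(s(t))$, where $s(t)$ is increasing and bi-Lipschitz, and $\dot s=|v|$. Put $m=w/|v|$. Since $\langle h,u\rangle=1$, we obtain
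\begin{equation}\label{param}
dx=(\nu,m)\,ds,\qquad dt=(\langle\gamma,\nu\rangle+\langle c,m\rangle)\,ds,\qquad m(s)\in N(s).
\end{equation}
Conversely, every measurable selection $m(s)\in N(s)$, $s\in\R$, defines an extremal by \eqref{param}.

Now we compute the one-sided derivative $A'(c;e)$ in a direction $e\in\R^{k-2}$. Let $\xi=(\cos\theta,\sin\theta)$, and define $r(\theta,c)>0$ by $H(p_*+r\xi,c)=1$. Near the given $c$ this function is concave in $c$ and uniformly bounded. Hence it is Lipschitz in $c$, uniformly in $\theta$, and has a one-sided derivative $r'$ in the direction $e$. Differentiation of its defining equation gives
$$
\max\{r'\langle\xi,v\rangle+\langle e,w\rangle\mid (v,w)\in\partial H(p_*+r\xi,c)\}=0.
$$
Wherever $\nu$ is defined, this means that $r'\langle\xi,\nu\rangle=-\max_{m\in N}\langle e,m\rangle$. We have $A=\frac12\int r^2d\theta$ and $r\,d\theta=\langle\xi,\nu\rangle\, ds$. By dominated convergence,
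\begin{equation}\label{dA}
A'(c;e)=-\int_0^\ell\max_{m\in N(s)}\langle e,m\rangle\,ds.
\end{equation}

By the Brunn--Minkowski inequality, $\sqrt A$ is concave. So $A$ is differentiable at $c$ exactly when \eqref{dA} is linear in $e$. Comparing $e$ with $-e$ for the vectors of a basis, we see that this happens exactly when $N(s)$ is a single point for almost all $s$.

1. In this case the selection $m$ is unique and $\ell$-periodic. So the extremal is unique, and its control is periodic. The least period is the time of one revolution along $\Gamma$, since a period of $u$ is a period of $p$. Formulas \eqref{T} follow from \eqref{param}, \eqref{dA} and the equalities $\int_0^\ell\nu\,ds=0$, $\int_0^\ell\langle\gamma,\nu\rangle\, ds=2A$.

2. In this case the lexicographic minimum and maximum of $N(s)$ are measurable $\ell$-periodic selections that differ on a set of positive measure. Let $m$ be the first of them on $[0,\ell]$ and the second elsewhere. If the resulting control were periodic, then $p$ would have the same period, and some positive multiple of $\ell$ would be a period of $m$. This is false.

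Finally, a concave function is differentiable almost everywhere, and outside a countable set if it has one variable. If $U$ is strictly convex, then each $N(s)$ is a point.
\end{proof}

For smooth $H$, the first formula in \eqref{T} is the classical expression of a period as the derivative of an area with respect to energy.

For strictly convex $U$ the control $u=\nabla H(h)$ is continuous, so $h\in C^1$, as stated in \cite{S2}. We do not claim the $C^2$-smoothness stated in \cite{S1}, since it can fail. For the unit ball of $\ell^4$ and $h(0)=(1,0,0)$ one has $\dot h_1\sim-t^{1/3}$ as $t\to0$.

\section{Cut time}

The upper bound holds for every periodic control, whether extremal or not.

\begin{lemma}\label{lem:two}
Let $u:\R\to U$ be measurable and $T$-periodic. Then
\begin{equation}\label{short}
d(q(2T))\le\sqrt2\,T+(2-\sqrt2)\,\|x(T)\|.
\end{equation}
If $u$ stays in a face of $U$, then $\tcut=\infty$. Otherwise $\tcut<2T$.
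\end{lemma}

\begin{proof}
Let $q(T)=(x,z)$. Then
$$
q(2T)=(2x,2z)=(\sqrt2\,x,2z)\cdot((2-\sqrt2)x,0),
$$
and \eqref{short} follows from \eqref{d}.

Since $\|x\|=\max_{h\in U^\circ}\langle h,x\rangle$, the equality $\|x(t)\|=t$ holds exactly when $u|_{[0,t]}$ stays in a face. In that case $d(q(t))=t$ by \eqref{d}.

If $u$ does not stay in a face, then $\|x(T)\|<T$, whence $d(q(2T))<2T$. Choose $C$ with $-U\subset CU$. Going backwards along the trajectory gives $d(q(t))\le d(q(2T))+C(2T-t)$ for $t\le2T$. Hence $d(q(t))<t$ already for some $t<2T$.
\end{proof}

\begin{theorem}\label{th:cut}
Consider an extremal on a two-dimensional secant leaf.
\begin{enumerate}
\item It is optimal until $p(t)$ completes its first revolution along $\Gamma$.
\item In case 1 of Th.~\ref{th:period}, either the control stays in a face of $U$ and $\tcut=\infty$, or
$$
T\le\tcut<2T.
$$
The first alternative does not occur for strictly convex $U$.
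\item Let $k=3$. In both cases of Th.~\ref{th:period}, the arc that corresponds to two revolutions is optimal only if its control stays in a face of $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $H_c$ be the support function of $K_c$. We use Busemann's isoperimetric inequality \cite{buseman,ber}: a closed Lipschitz plane curve $y$ of signed area $A(c)$ satisfies $\int H_c(\dot y)\,dt\ge 2A(c)$. Self-intersections are allowed. Indeed, arranging the edges of a closed polygon in convex counterclockwise order keeps the integral and does not decrease the signed area. For a convex polygon one applies Minkowski's inequality for mixed areas, and general curves follow by approximation.

Let $T_1$ be the time of the first revolution. During this time $(x_1,x_2)$ runs once along a rotated and shifted copy of $\Gamma$. Suppose that a control $(\tilde v,\tilde w)$ reaches $q(T_1)$ in time $\tilde T$. Then $\tilde v$ is the velocity of a closed curve of signed area $A(c)$, and $\int\tilde w\,dt=\int_0^\ell m\,ds$. Since $K_c\times\{c\}\subset U^\circ$, we have $H_c(\tilde v)+\langle c,\tilde w\rangle\le1$. Integrating and using \eqref{param}, we get
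$$
\tilde T\ge 2A(c)+\int_0^\ell\langle c,m\rangle\,ds=T_1.
$$

2. This follows from item 1 and Lemma~\ref{lem:two}.

3. For $k=3$ the function $m$ is scalar. The coordinates $x_1,x_2$ are $\ell$-periodic in $s$, vanish at $s=0$, and do not depend on $m$. After integration by parts, the endpoint and the duration of the arc $s\in[0,2\ell]$ depend on $m$ only through $\int m\,ds$, $\int x_1m\,ds$ and $\int x_2m\,ds$. So they do not change if $m$ is replaced by the $\ell$-periodic selection equal to $\frac12(m(s)+m(s+\ell))$ on $[0,\ell]$. If the arc is optimal, then \eqref{short}, applied to the new control, shows that $\|x\|$ at the endpoint equals the duration. Hence the original control stays in a face.
\end{proof}

The equality $\tcut=T$ holds for the Euclidean ball and $c=0$, where the trajectory is a geodesic of a Heisenberg subgroup. To approach $2T$ we use a broken line with five edges. Such lines occur in the description of the attainable set for positive controls by H.~Abels and E.~Vinberg \cite{av} and by A.~Podobryaev \cite{pod2}. We need the following uniqueness property.

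\begin{lemma}\label{lem:W}
Let $1/2<r<1$, and let $\eps>0$ be sufficiently small. Let $W$ be the broken line from $0$ to $(1,1,1)$ with the successive edges
$$
(1-r)e_1,\quad (1-\eps)e_2,\quad e_3,\quad re_1,\quad \eps e_2.
$$
Up to parametrization, $W$ is the only Lipschitz path with these endpoints that has nondecreasing coordinates and satisfies
$$
\int x_3\,dx_1=r,\qquad \int x_3\,dx_2=\eps,\qquad \int x_2\,dx_1=(1-\eps)r.
$$
\end{lemma}

\begin{proof}
Choose $b\in(0,1/3)$ with $1-r<(1-3b)r$, and let $\eps\le b^2$. Take any such path. Write $\eps=\eps_1+\eps_2$, where $\eps_1$ and $\eps_2$ are the contributions to $\int x_3\,dx_2$ of the parts $x_2<1-b$ and $x_2\ge1-b$. We claim that along the path
\begin{equation}\label{calib}
x_3-x_2\le\frac{\eps_1}{1-3b}(1-x_3)+\eps_2x_3.
\end{equation}

Let $x_2\ge1-b$. Monotonicity gives $x_3(1-x_2)\le\eps_2$. Moreover,
$$
x_3^2(1-x_2)-(x_3-x_2)=(1-x_3)(x_2+x_2x_3-x_3),
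$$
and the last factor is positive. So \eqref{calib} holds, and equality requires $x_3=1$.

Let $x_2<1-b$. Monotonicity gives $x_3(1-b-x_2)\le\eps_1$ and $bx_3\le\eps$, so $x_3\le b$. We may assume that $x_2<x_3$. Then $x_3\le\eps_1/(1-2b)\le\eps_1(1-x_3)/(1-3b)$, and \eqref{calib} follows.

Integration of \eqref{calib} with respect to $dx_1$ yields
$$
\eps r\le\eps_1\frac{1-r}{1-3b}+\eps_2r.
$$
By the choice of $b$ we get $\eps_1=0$, and \eqref{calib} is an equality $dx_1$-almost everywhere. At a point of equality, the two cases above give $(x_2,x_3)=(1-\eps,1)$ and $(x_2,x_3)=(0,0)$ respectively. So $x_1$ grows only at these two positions, by $r$ and by $1-r$ respectively. The motion after the position $(1-\eps,1)$ contributes all of $\eps$ to $\int x_3\,dx_2$. Hence $x_3=0$ as long as $x_2<1-\eps$, and the path is $W$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $k=3$ and $\sigma<2$. There are a strictly convex set $U=-U$ with smooth $H$, and a nonconstant extremal control of least period $T$, such that $\tcut>\sigma T$.
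\end{theorem}

\begin{proof}
Choose $r\in(1/2,1)$ and $\delta>0$ with $(1+2\delta)/(r+2\delta)>\sigma$. Take $W$ from Lemma~\ref{lem:W}, and let $q_1$ be the endpoint of its lift to $G$. Put
$$
U_j=\{|u_1|^{p_j}+|\delta u_2|^{p_j}+|\delta u_3|^{p_j}\le1\},\qquad p_j=\frac{2j}{2j-1}.
$$
These sets are strictly convex and have smooth support functions. They decrease to $U_\infty=\{|u_1|+\delta|u_2|+\delta|u_3|\le1\}$. Parametrize $W$ by its $U_\infty$-length $t\in[0,t_*]$, where $t_*=1+2\delta$.

Let $x^j(t)$, $t\in[0,t_j]$, be the $x$-component of a $U_j$-optimal trajectory to $q_1$. The time $t_j$ lies between the $U_j$-norm of $(1,1,1)$ and $t_*$, so $t_j\to t_*$. Pass to a subsequence along which $x^j$ converges uniformly and $\dot x^j$ converges weakly. The limit is $U_\infty$-admissible, and its lift reaches $q_1$ at time $t_*$. Since $t_*$ is the $U_\infty$-norm of $(1,1,1)$, the limit has unit speed and nondecreasing coordinates. By Lemma~\ref{lem:W} it is $W$.

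For large $j$ the path $x^j$ does not lie in a line. So it is normal, since $h\equiv0$ in \eqref{pmp} would confine $u$ to the line $\ker M$. Its control is nonconstant, so its leaf is secant and two-dimensional. Let $M_j$ be its matrix and $T_j$ its least period. Its cut time is at least $t_j$.

We may assume that $\hat M_j=M_j/|M_j|\to\hat M$. The maximality condition gives $\langle h(t)-h(t'),u(t)\rangle\ge0$. We divide by $|M_j|$ and pass to the limit:
$$
\langle \hat M(W(t')-W(t)),\dot W(t)\rangle\ge0
$$
for all $t'$, and for all $t$ inside the edges. Put $a=re_1+(1-\eps)e_2+e_3$. Taking $t,t'$ on the first and the fourth edge, in both orders, we get $\langle\hat Ma,e_1\rangle=0$. The second and the fifth edge give $\langle\hat Ma,e_2\rangle=0$. Since also $\langle\hat Ma,a\rangle=0$, we have $\ker\hat M=\R a$.

Thus $\hat M$ maps the three middle edges of $W$ onto a nondegenerate triangle, which is traversed in time $r+(2-\eps)\delta$. The first edge is mapped into the last side of this triangle, with the same direction. So on some time interval of length at most $r+2\delta$ the curve $\hat MW$ turns by more than $2\pi$ about an interior point of the triangle.

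For large $j$ the same is true of the orthogonal projection of $\hat M_jx^j$ to $\im\hat M$. But this projection runs monotonically along a closed convex curve, once in time $T_j$. Therefore $T_j<r+2\delta$, and $t_j/T_j>\sigma$ for large $j$.
\end{proof}

\section{Extremals in the case $\rank M\ge4$}

Let $D\subset\R^{2n}$ be a compact convex set with $0\in\interior D$, and let $F$ be its Minkowski functional. Let $J$ be the standard complex structure. A \emph{characteristic} of $D$ is a Lipschitz curve $\xi:\R\to\partial D$ with $\dot\xi\in J\partial F(\xi)$ almost everywhere. The form $\lambda=\langle J\xi,d\xi\rangle$ equals 1 on its velocity.

By Clarke's dual action principle \cite{clarke,ao}, periodic characteristics exist, and the smallest of their periods satisfies
\begin{equation}\label{clarke}
\frac1{T_{\min}(D)}=\max\left\{\int_0^1\langle Jy,\dot y\rangle\,dt \ \Big|\ y(0)=y(1),\ \dot y\in D^\circ\right\}.
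\end{equation}
So $T_{\min}$ is monotone under inclusion and homogeneous of degree 2. Hence the ratio
$$
\rho(D)=T_{\min}(D)^n/\vol D
$$
is continuous in the Hausdorff metric.

\begin{lemma}\label{lem:rat}
Let $n=2$, or let $n\ge3$ and $F$ be smooth. If all characteristics of $D$ are periodic, then they have a common period, and $\rho(D)$ is rational.
\end{lemma}

For smooth $F$ this is known, and goes back to A.~Wadsley \cite{wadsley} and A.~Weinstein \cite{weinstein}. Step 4 below follows the argument of Wadsley and D.~Epstein \cite[Appendix~A]{besse}. The point here is that no regularity is needed for $n=2$. In place of differentiation of the flow we use linking numbers, in the spirit of V.~Arnold's asymptotic Hopf invariant \cite{ak}. Other notions of periodicity for nonsmooth convex bodies are studied in \cite{mat,hk}.

We use two classical theorems on a homeomorphism $g$ of a connected manifold without boundary. If every point is periodic for $g$, then $g$ has finite order (D.~Montgomery \cite{montg}). If $g$ has finite order and fixes a nonempty open set pointwise, then $g=\id$ (M.~Newman \cite{newman}).

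\begin{proof}
1. \emph{The flow.} Put $\Sigma=\partial D$. If two characteristics meet at $t=0$, then the past of the first and the future of the second form a third characteristic. All three are periodic, and periodic functions that agree on a half-line coincide. So a characteristic is determined by its initial point.

Let $\Phi_j$ be mollifications of $F^2/2$. The flow of $J\nabla\Phi_j$ preserves $\Phi_j$ and the volume. We apply the convergence theorem for upper semicontinuous differential inclusions with compact convex values \cite[Ch.~1]{ac}. It shows that trajectories of these flows with convergent initial points subconverge to solutions of $\dot\xi\in J\partial(F^2/2)(\xi)$ on which $F$ is constant. Such solutions are scalar multiples of characteristics. By the same theorem, limits of characteristics are characteristics.

Together with uniqueness, this shows that the characteristics form a continuous flow $\f_t$ on $\Sigma$, and that its homogeneous extension to $\R^{2n}$ preserves the volume. So $\f_t$ preserves the measure $\mu=\lambda\wedge(d\lambda)^{n-1}$ on $\Sigma$, which assigns to a set $2^nn!$ times the volume of the cone over it. In particular, $\mu(\Sigma)=2^nn!\vol D$.

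For $\xi\in\Sigma$ put $l=\langle J\xi,\cdot\rangle$. In a ball of fixed radius about $\xi$, the derivative of $l$ along characteristics is at least $1/2$. Hence the least period $T(\xi)$ has a positive lower bound on $\Sigma$, and $T$ is lower semicontinuous.

Let $t_0>0$ be any period of $\xi$. For $\eta$ near $\xi$, the equation $l(\f_t\eta)=l(\eta)$ has exactly one solution $t=\theta(\eta)$ in a fixed small interval about $t_0$. We call $\theta$ the \emph{return time} for $(\xi,t_0)$. It is continuous, and any period of $\eta$ in that interval equals $\theta(\eta)$.

\smallskip
2. \emph{A formula for periods when $n=2$.} For a period $\tau$ of $\xi$, let $\sigma(\xi,\tau)$ be the loop $\f_t\xi$, $0\le t\le\tau$. Identify $\Sigma$ with $S^3$ by radial projection. We claim that
\begin{equation}\label{link}
\tau=\int_\Sigma\frac{\lk\big(\sigma(\xi,\tau),\sigma(\eta,T(\eta))\big)}{T(\eta)}\,d\mu(\eta).
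\end{equation}

Put $\sigma=\sigma(\xi,\tau)$; its image is $\mu$-null. The Gauss linking form on $S^3\times S^3$ has a singularity of order $\mathrm{dist}^{-2}$ on the diagonal, see \cite{ak,vogel}. Integrating it along $\sigma$ gives an integrable 1-form $\beta$, smooth outside $\sigma$, with
$$
\int_{\sigma'}\beta=\lk(\sigma,\sigma'),\qquad \int_{S^3}\beta\wedge d\alpha=\int_\sigma\alpha
$$
for all Lipschitz loops $\sigma'$ disjoint from $\sigma$ and all smooth 1-forms $\alpha$. By mollification and dominated convergence, the second equality holds for Lipschitz $\alpha$ as well. The form $\lambda|_\Sigma$ corresponds to $F^{-2}\lambda|_{S^3}$, which is Lipschitz. So $\tau=\int_\sigma\lambda=\int_\Sigma\beta\wedge d\lambda$.

The field $X=J\nabla F$ is defined $\mu$-almost everywhere. It satisfies $\lambda(X)=1$ and $\iota_Xd\lambda=0$ on $\Sigma$, whence $\beta\wedge d\lambda=\beta(X)\,\mu$. By invariance of $\mu$ and Fubini's theorem, almost every orbit has velocity $X$ at almost all times. On such an orbit the time average of $\beta(X)$ is the integrand in \eqref{link}. Now \eqref{link} follows from Birkhoff's ergodic theorem.

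\smallskip
3. \emph{Continuous periods are constant.} Let $O\subset\Sigma$ be open and connected, and let $\theta:O\to(0,\infty)$ be continuous with $\f_{\theta(\xi)}\xi=\xi$. We claim that $\theta$ is constant.

If $F$ is smooth, then $\theta$ is locally a return time, so it is smooth by the implicit function theorem. Pulling $\lambda$ back by the identity map $\xi\mapsto\f_{\theta(\xi)}\xi$ gives $\lambda=\lambda+d\theta$.

Let $n=2$, and take $\xi,\xi'\in O$. Let $\eta$ lie outside their orbits. The orbit of $\eta$ is a compact set of finite length, so it does not separate the 3-manifold $O$. Join $\xi$ to $\xi'$ by a path in $O$ that avoids this orbit. The path gives a homotopy from $\sigma(\xi,\theta(\xi))$ to $\sigma(\xi',\theta(\xi'))$ in the complement of the orbit of $\eta$. So the two integrands in \eqref{link} agree almost everywhere, and $\theta(\xi)=\theta(\xi')$.

\smallskip
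4. \emph{A common period.} Let $B$ be the set of points near which $T$ is unbounded. It is closed and invariant.

Let $\xi\notin B$. As $\eta\to\xi$, the values $T(\eta)$ accumulate only at finitely many multiples of $T(\xi)$. Let $t_0$ be a common multiple of these. Then the return time for $(\xi,t_0)$ is a period of every point near $\xi$. By step 3 it equals $t_0$ there. Hence on a connected component $C$ of $\Sigma\setminus B$ all periods are commensurable. Montgomery's theorem, applied to $\f_{t_0}|_C$, gives a common period $\tau_C$ on $C$, and thus on $\overline C$. It remains to prove that $B$ is empty.

Suppose that it is not. By Baire's theorem, $T|_B$ has a point of continuity $\xi$. Take the return time $\theta$ for $(\xi,T(\xi))$, and a small connected neighborhood $O$ of $\xi$ such that $\theta\le2T(\xi)$ on $O$ and $\theta=T$ on $B\cap O$.

Let $C$ be any component of $\Sigma\setminus B$ that meets $O$. There is a point $\eta\in\partial C\cap O\subset B$. Define $g:O\to\Sigma$ by
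$$
g(\zeta)=\f_{\theta(\zeta)}\zeta\quad\text{for }\zeta\in C,\qquad g(\zeta)=\zeta\quad\text{otherwise}.
$$
This map is continuous, fixes $\eta$, and preserves $l$. Write $\tau_C=jT(\eta)$ with an integer $j$. For $\zeta\in C$ near $\eta$ we have $g^j(\zeta)=\f_t\zeta$ with $t$ close to $\tau_C$. The equality $l(\f_{t-\tau_C}\zeta)=l(\zeta)$ then forces $t=\tau_C$. So $g^j=\id$ near $\eta$.

For a small open neighborhood $O_1$ of $\eta$, let $O'$ be the component of $\bigcap_{i=0}^{j-1}g^{-i}(O_1)$ that contains $\eta$. Then $g$ is a homeomorphism of $O'$ of finite order. The open set $O'\setminus\overline C$ is nonempty, because $T$ is unbounded near $\eta$. By Newman's theorem, $g=\id$ on $O'$.

Thus $\theta$ is a period on $C\cap O'$. By step 3 it equals a constant $\tau'\le2T(\xi)$ on some nonempty open subset of $C$. The number $\tau'$ is commensurable with $\tau_C$, so $\f_{\tau'}|_C$ has finite order. By Newman's theorem again, $\f_{\tau'}|_C=\id$.

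Since $C$ was arbitrary, $T\le2T(\xi)$ on all of $O$. This contradicts $\xi\in B$. So all characteristics have a common period $\tau$.

\smallskip
5. \emph{The volume.} Since $\tau/T_{\min}(D)$ is an integer, it suffices to show that $\mu(\Sigma)/\tau^n$ is rational.

Let $n=2$, and fix $\xi$. The integer $j=\lk(\sigma(\xi,\tau),\sigma(\eta,\tau))$ does not depend on $\eta$, since the complement of the orbit of $\xi$ is connected. So \eqref{link} gives $\tau^2=j\mu(\Sigma)$.

Let $F$ be smooth, and let $j$ be a common multiple of the finitely many integers $\tau/T(\xi)$. By averaging over the flow, for each point of $\Sigma$ we find a smooth complex function $f$ that is nonzero at this point and satisfies $f\circ\f_t=e^{2\pi ijt/\tau}f$. Finitely many of them form a map $\Sigma\to\mathbb C^N\setminus\{0\}$ with $N\ge n$. If $N>n$, then by Sard's theorem the image misses some complex line, and we project along this line. Repeating this and normalizing, we get $f:\Sigma\to S^{2n-1}$ with the same equivariance.

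The form $\lambda'=\frac{\tau}{2\pi j}f^*\lambda$ satisfies $\lambda'(X)=1$ and $\iota_Xd\lambda'=0$, where $X=J\nabla F$. Up to an exact form, $\lambda\wedge(d\lambda)^{n-1}-\lambda'\wedge(d\lambda')^{n-1}$ equals
$$
(\lambda-\lambda')\wedge\sum_{i=0}^{n-1}(d\lambda)^i\wedge(d\lambda')^{n-1-i}.
$$
This form has top degree and is annihilated by $X$, so it is zero. Therefore $\mu(\Sigma)=(\tau/j)^n\deg f$.
\end{proof}

We return to extremals. Let $P\times\{M\}$ be a secant leaf of dimension $2n$, and let $h^*\in P\cap\interior U^\circ$. Write $-M=SJS^\top$ with a $k\times2n$ matrix $S$ of rank $2n$, and put
\begin{equation}\label{D}
D=\{\xi\in\R^{2n}\mid h^*+S\xi\in U^\circ\}.
\end{equation}
If $H$ is smooth, then so is the Minkowski functional $F$ of $D$.

\begin{lemma}\label{lem:red}
If all extremal controls on this leaf are periodic, then all characteristics of $D$ are periodic.
\end{lemma}

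\begin{proof}
Let $d\xi/ds=Jv$ with $v\in\partial F(\xi)$, and put $h=h^*+S\xi$. Since $h^*\in\interior U^\circ$, the normal cone of $D$ at $\xi$ is the image under $S^\top$ of the normal cone of $U^\circ$ at $h$ \cite[Th.~23.9]{rock}. As $\langle\xi,v\rangle=1$, this gives
$$
v=\frac{S^\top u}{1-\langle h^*,u\rangle}
$$
for some $u\in\partial H(h)$, which can be chosen measurably in $s$. The denominator lies between two positive constants. Define a new time by $ds=(1-\langle h^*,u\rangle)\,dt$. Then $\dot h=SJS^\top u=-Mu$, so we have an extremal. If $u$ is periodic in $t$, then $h$ and $ds/dt$ have the same period, and $\xi$ is periodic in $s$.
\end{proof}

\begin{theorem}\label{th:nonper}
Let $E\subset\R^k$ be a linear subspace of dimension $2n\ge4$, and let $P=h^*+E$ with $h^*\in\interior U^\circ$. If $n\ge3$, suppose that $H$ is smooth. Then for almost every $M$ in the space $\{M\in\so(k)\mid\im M\subset E\}$, the set $P\times\{M\}$ is a leaf that carries an extremal with nonperiodic control.
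\end{theorem}

\begin{proof}
Identify $E$ with $\R^{2n}$ by an orthonormal basis, so that $M\in\so(2n)$. The set $P\times\{M\}$ is a leaf when the Pfaffian $\Pf M$ is nonzero. Put $D_0=(U^\circ-h^*)\cap E$. The body \eqref{D} is $D=S^{-1}D_0$, so $D^\circ=S^\top D_0^\circ$ and $\vol D=\vol D_0/|\Pf M|$. The substitution $y=S^\top x$ in \eqref{clarke} shows that $1/T_{\min}(D)$ equals
$$
\kappa(M)=\max\left\{\int_0^1\langle x,M\dot x\rangle\,dt\ \Big|\ x(0)=x(1),\ \dot x\in D_0^\circ\right\}.
$$
This is a convex function of $M$.

Suppose that all extremal controls on the leaf are periodic. By Lemmas~\ref{lem:rat} and~\ref{lem:red}, the number $|\Pf M|/(\kappa(M)^n\vol D_0)$ is rational. So $M$ is a zero of one of countably many functions
$$
\kappa(M)-b\,|\Pf M|^{1/n},\qquad b>0.
$$

Consider the lines in $\so(2n)$ along which only the entry $h_{12}$ varies. On each of them $\Pf M$ is affine, and on almost each of them it is nonconstant. On such a line every function above is strictly convex on both half-lines where $\Pf M\ne0$, since $n\ge2$. So it has at most four zeros on these half-lines. By Fubini's theorem, its zero set has measure zero.
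\end{proof}

\begin{corollary}\label{cor:iff}
Let $G$ be the free step 2 Carnot group with $k\ge2$ generators, and let $U$ be compact and convex with $0\in\interior U$. All normal extremal controls are constant or periodic if and only if $k\le3$ and $U$ is strictly convex. In that case every nonconstant normal extremal control satisfies $T\le\tcut<2T$, where $T$ is its least period.
\end{corollary}

\begin{proof}
Sufficiency is Sachkov's theorem. It also follows from Sec.~\ref{sec:pmp} and Th.~\ref{th:period}, and the bounds follow from Th.~\ref{th:cut}.

If $U$ is not strictly convex, then $\partial H(h)$ contains a segment for some $h$ with $H(h)=1$. Every measurable control with values in this segment is extremal, with $M=0$. If $k\ge4$, we apply Th.~\ref{th:nonper} with $n=2$.
\end{proof}

\section{General step 2 Carnot groups}\label{sec:general}

An arbitrary step 2 Carnot group with $k$ generators is obtained by taking $z$ in \eqref{p1} modulo a subspace of $\Lambda^2\R^k$. Let $\mathcal M\subset\so(k)$ be the annihilator of this subspace. The extremals are the solutions of \eqref{pmp} with $M\in\mathcal M$.

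Theorems~\ref{th:period} and~\ref{th:cut} and Lemma~\ref{lem:two} remain valid with the same proofs. Indeed, the lower bound for the cut time uses only the component of $z$ defined by $M$. The converse takes the following form.

\begin{theorem}\label{th:rank}
Consider a step 2 Carnot group with $k$ generators, and suppose that $k\le5$ or that $H$ is smooth. If all normal extremal controls are constant or periodic, then all nonzero matrices in $\mathcal M$ have the same rank.
\end{theorem}

\begin{proof}
Let $M_1\in\mathcal M$ have the maximal rank $2n$, and suppose that $0<\rank M_0<2n$ for some $M_0\in\mathcal M$. Then $n\ge2$, and $n=2$ if $k\le5$. The matrix $M_\eps=M_0+\eps M_1$ has rank $2n$ for $\eps$ in some interval $(0,\eps_0)$.

Let $D_\eps$ be the body \eqref{D} for $M_\eps$ and $h^*=0$. The matrix $S$ is unique up to a linear symplectic map, and locally it can be chosen continuous in $\eps$. So $\rho(D_\eps)$ is a well-defined continuous positive function. By Lemmas~\ref{lem:rat} and~\ref{lem:red} its values are rational. Hence it is constant.

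Let $\pm i\alpha_1,\dots,\pm i\alpha_n$, where $\alpha_1\ge\dots\ge\alpha_n>0$, be the nonzero eigenvalues of $M_\eps$. The set $U^\circ$ lies between two balls centered at the origin. So, for a suitable $S$, the body $D_\eps$ lies between two fixed multiples of the ellipsoid $\{\xi\in\mathbb C^n\mid\sum\alpha_j|\xi_j|^2\le1\}$. This ellipsoid has $T_{\min}=2\pi/\alpha_1$ and volume $\pi^n/(n!\,\alpha_1\cdots\alpha_n)$. Therefore
$$
\rho(D_\eps)\le\mathrm{const}\cdot\alpha_n/\alpha_1\to0\qquad\text{as }\eps\to0,
$$
a contradiction.
\end{proof}

For ellipsoids $U$ this argument reduces to continuity of the ratios $\alpha_i/\alpha_j$. Compare the Heisenberg-like groups of R.~Gornet and M.~Mast \cite{gm}.

\begin{corollary}
A step 2 Carnot group with $4$ generators admits a set $U$ for which all normal extremal controls are constant or periodic if and only if the quadratic form $\Pf|_{\mathcal M}$ is zero or definite.
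\end{corollary}

\begin{proof}
Necessity follows from Th.~\ref{th:rank}. If $\Pf|_{\mathcal M}=0$, then $\rank M\le2$ on $\mathcal M$, and any strictly convex $U$ is suitable.

Let $\Pf|_{\mathcal M}$ be definite. Then $\mathcal M$ lies in a maximal definite subspace of $\so(4)$. A linear change of generators turns this subspace into the space of self-dual matrices \cite[Sec.~1.1]{dk}. These satisfy $M^2=-|\Pf M|\cdot\id$. So for the Euclidean ball every extremal control $u(t)=e^{-tM}u(0)$ is constant or periodic.
\end{proof}

Two questions are left open here. We do not know whether the smoothness assumption in Theorems~\ref{th:nonper} and~\ref{th:rank} can be dropped for leaves of dimension at least 6. For this it would suffice to prove Lemma~\ref{lem:rat} for all convex bodies. We have also not classified the extremals on tangent leaves when $U$ is not strictly convex.

\end{document}
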